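# Conditional Meta-Reinforcement Learning with State Representation: A Short Proof of the Transfer Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In conditional meta-reinforcement learning (meta-RL), a context selects the state representation on which each task fits its value function. Sun, Toni and Andreopoulos bounded the excess transfer risk of this scheme using algorithmic stability. We give a short, self-contained proof of their theorem from the normal equations and the inequality $4\langle p,q\rangle\le\|p+q\|^2$. The sampling error is controlled by the variance of a sample mean. The proof also improves both constants and needs no assumed bound on the weights.

## 1 Introduction

Meta-RL uses experience from related tasks to reduce the data needed for a new one. One way to transfer that experience is to share a state representation and fit only a linear value function on each task. When the tasks are diverse, the representation can also depend on a context.

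Sun et al. [2024] formalized this setting. Their main result, Theorem 1, bounds the excess transfer risk by two traces, which account for regularization and for sampling. Their proof studies how the learned weights move when one training example is replaced, converts this into a generalization bound, and then estimates the minimum-norm least-squares solution.

In this paper we show that two observations suffice. First, the excess risk of a task is half the inner product of two vectors, and the normal equations give the sum of these vectors. Second, any least-squares solution can serve for comparison, and the theorem's hypothesis supplies one whose norm is immediate to bound. The complete proof is in Appendices A and B and uses no result from the papers cited.

## 2 Related work

**Conditional meta-learning:** The two-trace form of the bound comes from Denevi et al. [2022], who treat supervised learning with Lipschitz losses. Sun et al. [2024] adapt their argument to value functions. Both proofs use stability [Bousquet and Elisseeff, 2002]; see Shalev-Shwartz and Ben-David [2014, Chapter 13] for a textbook account. We know of no other proof of the meta-RL theorem. We keep their final step of averaging a single-task bound given the context.

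**Ridge regression:** Our closest precedent is De Vito et al. [2005], from whom we take the idea of controlling ridge regression through the errors in two empirical moments. They compare the empirical and population regularized solutions by resolvent estimates. Foster et al. [2018] bound excess risk through the gap between empirical and population gradients, including at stationary points of regularized objectives, and control that gap by Rademacher complexity. Our Proposition 1 is an elementary instance of these ideas.

Mourtada and Rosasco [2022] give an elementary analysis of well-specified ridge regression by exchangeability, the Sherman–Morrison identity and operator convexity. Their method is sharper for weak regularization. At the regularization level used here, their approximation term carries a factor $(1+2/n)^2$, so their bound does not directly give the required constant for all $n$.

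## 3 Background

A task $\mathcal M$ is a Markov decision process on the states $\{1,\dots,S\}$, together with a policy to evaluate and an initial distribution $\nu$. Rewards lie in $[-R_{\max},R_{\max}]$ and the discount factor is $\gamma\in[0,1)$. Every discounted return $y$ therefore satisfies

$$|y|\le B:=\frac{R_{\max}}{1-\gamma}.$$

Let $V\in\mathbb R^S$ be the value function, so that $V(s)$ is the mean return from $s$. With $(e_s)$ the standard basis of $\mathbb R^S$, put $N=\mathbb E_{s\sim\nu}[e_se_s^T]=\operatorname{diag}(\nu)$.

A context $c$ determines features $\phi(s,c)\in\mathbb R^d$, which form the rows of $\Phi_c\in\mathbb R^{S\times d}$. As in Sun et al. [2024], we assume throughout that $\|\phi(s,c)\|\le1$. We write $\dagger$ for the Moore–Penrose inverse and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1 Within-task objective

Fix $(\mathcal M,c)$. Draw $s\sim\nu$ and a return $y$ from $s$, and set $x=\phi(s,c)$. The dataset $Z$ consists of $n\ge1$ independent copies $(x_i,y_i)$ of $(x,y)$. The risk and its regularized empirical version are

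$$R_{\mathcal M}(w)=\mathbb E\,(x^Tw-y)^2,\qquad R_{Z,1}(w)=\frac1n\sum_{i=1}^n(x_i^Tw-y_i)^2+\frac12\|w\|^2. \tag{1}$$

The within-task algorithm returns $\hat w=\operatorname{argmin}_{w\in\mathbb R^d}R_{Z,1}(w)$.

### 3.2 Conditional meta-RL

Now let $(\mathcal M,c)$ have joint distribution $p$. The transfer risk and the optimal risk are

$$\mathcal E_p(\phi,\mathcal C)=\mathbb E_{(\mathcal M,c)}\mathbb E_Z\,R_{\mathcal M}(\hat w),\qquad \mathcal E_p^*=\mathbb E_{(\mathcal M,c)}\min_{w\in\mathbb R^d}R_{\mathcal M}(w). \tag{2}$$

As in the original proof, both use the features $\phi(\cdot,c)$. A constant context gives unconditional meta-RL. Define the diagonal matrices

$$N(c)=\mathbb E[N\mid c],\qquad M(c)=\mathbb E[N^\dagger\mid c].$$

Entries of $M(c)$ may be infinite, with the convention $0\cdot\infty=0$.

## 4 The excess risk of conditional meta-RL

We state the bound first with the constants that our argument gives, and then in its original form. The proof is in the appendices.

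**Theorem 1.** Suppose that $\Phi_c\Phi_c^\dagger$ is diagonal for each context $c$. Then

$$\mathcal E_p(\phi,\mathcal C)-\mathcal E_p^*\le\mathbb E_c\left[\frac{B^2}{4}\operatorname{Tr}\big((\Phi_c\Phi_c^T)^\dagger M(c)\big)+\frac{6B^2}{n}\operatorname{Tr}\big(\Phi_c\Phi_c^TN(c)\big)\right]. \tag{3}$$

In particular, for every $W_{\max}\ge0$,

$$\begin{aligned}\mathcal E_p(\phi,\mathcal C)-\mathcal E_p^*\le\mathbb E_c\Big[&\frac{R_{\max}^2}{2(1-\gamma)^2}\operatorname{Tr}\big((\Phi_c\Phi_c^T)^\dagger M(c)\big)\\&+\frac8n\Big(W_{\max}+\frac{R_{\max}}{1-\gamma}\Big)^2\operatorname{Tr}\big(\Phi_c\Phi_c^TN(c)\big)\Big].\end{aligned} \tag{4}$$

Inequality (4) is Theorem 1 of Sun et al. [2024]. No rank condition is placed on $\Phi_c$ or $N$. Those authors minimize over $\mathbb R^d$ and assume that the weights have norm at most $W_{\max}$, an assumption that (3) does not need. If one instead reads it as a constraint on both minimizations, (4) still holds, by the Note in Appendix B.

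### 4.1 Normal equations vs stability

The stability proof splits the excess risk into a generalization gap and a regularization cost. To bound the gap, it introduces a second dataset and a second estimator, adds two strong convexity inequalities, applies a Lipschitz estimate twice, and invokes an exchangeability lemma. In our proof, identity (5) and one variance computation replace all of these steps. Unlike the resolvent approach, it also needs no population ridge solution.

To bound the regularization cost, the original proof expands the minimum-norm solution, applies a trace inequality, and uses the formula $(N^{1/2}\Phi_c)^\dagger=\Phi_c^\dagger(N^\dagger)^{1/2}$. We instead check that $u=\Phi_c^\dagger N^\dagger NV$ solves the normal equations and apply Jensen's inequality. This also closes a gap, since that formula can fail when $\nu$ lacks full support.

**Example** Take

$$N=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad \Phi_c=\begin{pmatrix}1&0\\ 1/2&1/2\end{pmatrix}.$$

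The features have norm at most one and $\Phi_c\Phi_c^\dagger=I$, yet

$$(N^{1/2}\Phi_c)^\dagger=\begin{pmatrix}1&0\\0&0\end{pmatrix}\ne\begin{pmatrix}1&0\\-1&0\end{pmatrix}=\Phi_c^\dagger(N^\dagger)^{1/2}.$$

Here $u=V(1)\,(1,-1)^T$, while the minimum-norm solution is $V(1)\,(1,0)^T$. Both minimize the risk, and our argument does not require the smaller one.

## 5 Conclusions

The transfer risk bound for conditional meta-RL follows, with smaller constants, from a direct calculation on the normal equations. The diagonal hypothesis is used once, to commute $\Phi_c\Phi_c^\dagger$ with $N$. The calculation relies on the squared loss, whose empirical gradient depends on the data through only two sample means. It does not replace stability for the general losses of Denevi et al. [2022].

## A Excess risk of the within-task algorithm

Fix a task and a context. Let $\Sigma=\mathbb E[xx^T]$ and $b=\mathbb E[yx]$, with sample versions $\hat\Sigma=\frac1n\sum_ix_ix_i^T$ and $\hat b=\frac1n\sum_iy_ix_i$.

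**Proposition 1.** If $\Sigma u=b$, then $u$ minimizes $R_{\mathcal M}$ and

$$\mathbb E_Z\,R_{\mathcal M}(\hat w)-R_{\mathcal M}(u)\le\frac14\|u\|^2+\frac{6B^2}{n}\operatorname{Tr}\Sigma.$$

*Proof.* Expanding the square gives $R_{\mathcal M}(u+\delta)-R_{\mathcal M}(u)=\langle\delta,\Sigma\delta\rangle\ge0$ for every $\delta$, so $u$ is a minimizer. Take $\delta=\hat w-u$. The equation $\nabla R_{Z,1}(\hat w)=0$ reads $\hat w=2(\hat b-\hat\Sigma\hat w)$. Together with $\Sigma u=b$, it gives

$$\delta+2\Sigma\delta=2\xi-u,\qquad\text{where }\ \xi=(\hat b-b)-(\hat\Sigma-\Sigma)\hat w. \tag{5}$$

Applying $4\langle p,q\rangle\le\|p+q\|^2$ to the vectors $\delta$ and $2\Sigma\delta$, we obtain

$$R_{\mathcal M}(\hat w)-R_{\mathcal M}(u)=\langle\delta,\Sigma\delta\rangle\le\frac18\|2\xi-u\|^2\le\frac14\|u\|^2+\|\xi\|^2. \tag{6}$$

For every dataset, $\frac12\|\hat w\|^2\le R_{Z,1}(\hat w)\le R_{Z,1}(0)\le B^2$. Also, the mean of $n$ independent copies of a random vector $X$ has mean squared error at most $\mathbb E\|X\|^2/n$. Hence

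$$\begin{aligned}\mathbb E_Z\|\xi\|^2&\le2\,\mathbb E_Z\|\hat b-b\|^2+4B^2\,\mathbb E_Z\|\hat\Sigma-\Sigma\|_F^2\\&\le\frac1n\,\mathbb E\big[2y^2\|x\|^2+4B^2\|x\|^4\big]\le\frac{6B^2}{n}\operatorname{Tr}\Sigma,\end{aligned} \tag{7}$$

since $|y|\le B$, $\|x\|\le1$ and $\mathbb E\|x\|^2=\operatorname{Tr}\Sigma$. Taking expectations in (6) finishes the proof. □

## B Transfer risk with conditional features

*Proof of Theorem 1.* Fix $(\mathcal M,c)$ and write $\Phi=\Phi_c$. Since $x=\Phi^Te_s$ and $\mathbb E[ye_s]=NV$, we have $\Sigma=\Phi^TN\Phi$ and $b=\Phi^TNV$. Put

$$u=\Phi^\dagger N^\dagger NV=\mathbb E\big[y\,\Phi^\dagger N^\dagger e_s\big].$$

The diagonal matrices $\Phi\Phi^\dagger$ and $N$ commute, so

$$\Sigma u=(\Phi^T\Phi\Phi^\dagger)(NN^\dagger N)V=\Phi^TNV=b.$$

By Jensen's inequality,

$$\|u\|^2\le B^2\,\mathbb E\|\Phi^\dagger N^\dagger e_s\|^2=B^2\operatorname{Tr}\big((\Phi^\dagger)^T\Phi^\dagger N^\dagger NN^\dagger\big)=B^2\operatorname{Tr}\big((\Phi\Phi^T)^\dagger N^\dagger\big). \tag{8}$$

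Insert (8) and $\operatorname{Tr}\Sigma=\operatorname{Tr}(\Phi\Phi^TN)$ into Proposition 1. Averaging over $\mathcal M$ given $c$, and then over $c$, gives (3). Both traces are nonnegative, so (4) follows. □

**Note** Suppose instead that $\hat w$ and the minimum in (2) are both restricted to the ball $\|w\|\le W_{\max}$. Choose a minimizer $v$ of $R_{\mathcal M}$ on the ball, taking $v=u$ if $u$ lies in it. In either case $\|v\|\le\|u\|$. Define $\xi$ as in (5). Convexity and the optimality condition $\langle2(\hat\Sigma\hat w-\hat b)+\hat w,\hat w-v\rangle\le0$ give

$$\begin{aligned}R_{\mathcal M}(\hat w)-R_{\mathcal M}(v)&\le\langle2(\Sigma\hat w-b),\hat w-v\rangle\le\langle2\xi-\hat w,\hat w-v\rangle\\&\le\frac14\|2\xi-v\|^2\le\frac12\|u\|^2+2\|\xi\|^2.\end{aligned}$$

Using $\|\hat w\|\le W_{\max}$ in the computation (7) gives $2\,\mathbb E_Z\|\xi\|^2\le\frac4n(B^2+W_{\max}^2)\operatorname{Tr}\Sigma$. Inserting (8) and averaging as before proves (4) in this case too.
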